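# Minimax estimation from a limited number of empirical likelihood evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A preliminary estimator of a $k$-dimensional parameter, whose asymptotic dispersion matrix is a given multiple of the efficient one, is to be improved by a procedure that sees the data only through $L$ sequentially chosen empirical likelihood ratios. We study the asymptotic minimax risk under a strengthened uniform local asymptotic normality condition, with no restriction on the positive definite information matrix. For the whole parameter and $L=j(j+3)/2$, $j\le k$, exactly the fraction $j/k$ of the excess risk can be removed. For a single coordinate we find the minimax risk for every $L$. No improvement is possible with $k(k+1)/2$ evaluations, and one more gives full efficiency. For other subvectors and budgets we give exact values or bounds that differ by the excess risk of one coordinate. The key is that $d(d+3)/2$ adaptive linear measurements cannot detect a small perturbation of a Wishart matrix of rank $d$.

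**AMS 2000 subject classifications:** Primary 62G05; secondary 62C20, 62G20.

**Keywords and phrases:** One-step estimator, uniform local asymptotic normality, nuisance parameters, sequential design, singular Wishart matrix.

## 1. Introduction

Let $Z_1,\dots,Z_n$ be independent observations from a distribution $Q$ with a characteristic $\theta$ in an open subset $\Theta$ of $\mathbb R^k$. Let $u_Q$ be a constraint function with values in $\mathbb R^m$, $m\ge k$, and let $\hat u_n$ be an estimator of it. If $u_Q$ is known, one may take $\hat u_n=u_Q$. The empirical likelihood is
$$\hat{\mathscr R}_n(\vartheta)=\sup\Big\{\prod_{j=1}^n n\pi_j:\ \pi_j\ge0,\ \sum_{j=1}^n\pi_j=1,\ \sum_{j=1}^n\pi_j\hat u_n(Z_j,\vartheta)=0\Big\}.$$
We work under the conditions of Peng and Schick (2018 [14]).

**(L0)** The vector $u_Q(Z_1,\theta)$ has mean zero and a positive definite dispersion matrix $W$.

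**(L1)** For each finite $C$,
$$\sup_{|t|\le C}\frac1n\sum_{j=1}^n|\hat u_n(Z_j,\theta+n^{-1/2}t)-u_Q(Z_j,\theta)|^2=o_P(1).$$

**(L2)** For some $m\times k$ matrix $A$ of rank $k$ and each finite $C$,
$$\sup_{|t|\le C}\Big|n^{-1/2}\sum_{j=1}^n\big(\hat u_n(Z_j,\theta+n^{-1/2}t)-u_Q(Z_j,\theta)\big)+At\Big|=o_P(1).$$

Put $J=A^\top W^{-1}A$ and $\Gamma_n=A^\top W^{-1}n^{-1/2}\sum_j u_Q(Z_j,\theta)$. We call $J$ the information matrix. Theorem 2.2 of [14] states that
$$e_n(t)=\log\frac{\hat{\mathscr R}_n(\theta+n^{-1/2}t)}{\hat{\mathscr R}_n(\theta)}-t^\top\Gamma_n+\tfrac12t^\top Jt$$
tends to zero in probability, uniformly on bounded sets. This is uniform local asymptotic normality (ULAN). An estimator $\hat\theta$ is *central* if $n^{1/2}(\hat\theta-\theta)=J^{-1}\Gamma_n+o_P(1)$. For a known constraint function this is the efficient expansion of Qin and Lawless (1994 [15]).

Given a $\sqrt n$-consistent estimator $\tilde\theta$, set
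$$r_n(t)=\log\frac{\hat{\mathscr R}_n(\tilde\theta+n^{-1/2}t)}{\hat{\mathscr R}_n(\tilde\theta)},$$
with the value zero where this is not a real number. Peng and Schick fit a quadratic to $r_n$ by least squares. Their Theorem 3.1 shows that the resulting one-step estimator, the LSMELE, is central. It uses at least $K=k(k+3)/2$ values of $r_n$, and each value requires solving an optimization problem. We ask how much efficiency a smaller number of values can buy.

Let the last $l$ coordinates $B\theta$ be of interest, where $B=[0\ \ I_l]$ and $1\le l\le k$. An *$L$-point procedure* chooses, for each $n$, points $t_1,\dots,t_L$ in $\mathbb R^k$ and then a vector $T$ in $\mathbb R^l$. Each choice is a measurable function of the values of $r_n$ obtained so far and of a random element independent of the data. The estimate is $B\tilde\theta+n^{-1/2}T$. We use the standardized norm
$$|z|_J^2=z^\top(BJ^{-1}B^\top)^{-1}z$$
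and the risk
$$\lim_{M\to\infty}\limsup_{n\to\infty}E\min\big(M,\ |n^{1/2}B(\tilde\theta-\theta)+T|_J^2\big).$$
A central estimator has risk $l$.

We fix $\sigma>0$ and a sequence $C_n\to\infty$ with $C_n=o(n^{1/2})$, and add two conditions. Write $b_n=\Gamma_n-Jn^{1/2}(\tilde\theta-\theta)$.

**(P)** The pair $(\Gamma_n,b_n)$ converges in distribution to $N(0,J)\otimes N(0,\sigma^2J)$.

**(U)** We have $\sup_{|t|\le2C_n}|e_n(t)|/(1+|t|)^2=o_P(1)$.

Condition (P) holds, for instance, if $\tilde\theta$ is a central estimator computed from the fraction $1/(1+\sigma^2)$ of the sample. It gives $B\tilde\theta$ the risk $l+\sigma^2l$. Condition (U) is (3.3) of [14], where sufficient conditions can be found.

Let $\rho(L)$ be the infimum, over all $L$-point procedures, of the largest risk over all problems that satisfy (L0)–(L2), (P) and (U).

**Theorem 1.1.** *Let $g\in\{0,\dots,l\}$ and $d=k-l+g$.*

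*(a) If $L\ge d(d+1)/2+g$, or if $g=0$, then $\rho(L)\le l+\sigma^2(l-g)$.*

*(b) If $L\le d(d+3)/2$, or if $g=l$, then $\rho(L)\ge l+\sigma^2(l-g)$.*

The two bounds agree for $d(d+1)/2+g\le L\le d(d+3)/2$. For the whole parameter, $l=k$, this gives
$$\rho\big(j(j+3)/2\big)=k+\sigma^2(k-j),\qquad j=0,\dots,k.\tag{1.1}$$
The value (1.1) is attained, without (U), by applying the LSMELE to the first $j$ coordinates and leaving the others alone. Adaptive choice of points and randomization gain nothing in the worst case. For large $k$, a given share of the $K$ evaluations removes about the square root of that share of the excess risk.

For a single coordinate we have a complete answer, and it is of a different kind.

**Theorem 1.2.** *If $l=1$, then*
$$\rho(L)=\begin{cases}1+\sigma^2,&L\le k(k+1)/2,\\ 1,&L\ge k(k+1)/2+1.\end{cases}$$

Take $k=20$, so that $K=230$. Then 65 evaluations remove half of the excess risk for the whole vector. For a prescribed coordinate, 210 evaluations guarantee no improvement, while 211 give a central estimator.

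These lower bounds allow exact arithmetic and arbitrary points. We prove them in the normal mean model with a particular estimated constraint function. They persist for the empirical likelihood of any sufficiently rich model if the evaluations carry vanishing errors.

**Theorem 1.3.** *Suppose that for each positive definite $J$ we are given, measurably in $J$, a problem with information matrix $J$ that satisfies (L0)–(L2) and (P). Then there is a sequence $\epsilon_n\to0$ with the following property. The lower bounds of Theorems 1.1 and 1.2 hold within this family for all procedures that use points with $|t_i|\le1/\epsilon_n$ and observe $r_n(t_i)$ with independent $N(0,\epsilon_n^2)$ errors added.*

This covers Owen's (2001 [12]) empirical likelihood for a mean vector, and irregular constraints such as those of linear quantile regression. Errors of this size do not affect the expansion of the LSMELE.

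Three limitations should be stated. Our procedures have no access to the data other than through $r_n$. The least favorable matrices $J$ are badly conditioned, and we say nothing about the risk under a prescribed bound on the condition number. Finally, for $l\ge2$ and budgets between the ranges where (a) and (b) agree, we determine $\rho(L)$ only to within $\sigma^2$.

One-step estimators built from likelihood values go back to Le Cam (1960 [10]) and Fabian and Hannan (1982 [7]). Cheng (2010 [5]) studied how many Newton steps suffice in semiparametric models. These works, like [14], give sufficient amounts of computation.

The closest lower bounds come from optimization. Braverman, Hazan, Simchowitz and Woodworth (2020 [4]) used Wishart matrices to bound the number of gradients needed to minimize a quadratic. For exact values of a convex function, Kerger (2026 [9]) obtained a bound nearly quadratic in the dimension, and Zhang, Zhang, Qi and Lin (2026 [17]) treated randomized algorithms. Dorn et al. (2026 [6]) view a value of a quadratic as a linear measurement of a Wishart matrix and condition on the resulting affine slice. We share this point of view. Those results concern orders of growth, and we know of no earlier exact minimax risk for a given budget. We obtain it from singular Wishart matrices, for which the slices are curved.

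Section 2 contains the constructions. In Section 3 we reduce the lower bounds to a problem about random quadratics. Section 4 gives a general result on adaptive measurements of a matrix of low rank, and Section 5 applies it to that problem.

## 2. On the construction of estimators from few evaluations

The definitions give
$$r_n(t)=t^\top b_n-\tfrac12t^\top Jt+\eta_n(t),\tag{2.1}$$
where $\eta_n$ is $o_P(1)$ uniformly on bounded sets. Under (U), $\eta_n(t)/(1+|t|)^2$ is $o_P(1)$ uniformly for $|t|\le C_n$. The normalized estimation error is
$$n^{1/2}B(\tilde\theta-\theta)+T=BJ^{-1}\Gamma_n+T-BJ^{-1}b_n.\tag{2.2}$$

Let $d=k-l+g$. Write $J_d$ for the upper left $d\times d$ block of $J$ and $b_{n,d}$ for the first $d$ entries of $b_n$. Vectors in $\mathbb R^d$ are regarded as vectors in $\mathbb R^k$ by appending zeros. Set $x_n=J_d^{-1}b_{n,d}$.

**Lemma 2.1.** *Under (P), a procedure with $T=Bx_n+o_P(1)$ has risk $l+\sigma^2(l-g)$.*

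*Proof.* Write $J=GG^\top$ with $G$ lower triangular. Then $|Bz|_J$ is the length of the vector of the last $l$ entries of $G^\top z$. The vector $G^\top x_n$ agrees with $G^{-1}b_n$ in its first $d$ entries and vanishes elsewhere. By (2.2) and (P), the loss converges in distribution to
$$\sum_{i=k-l+1}^dN_i^2+\sum_{i=d+1}^k(N_i-\sigma y_i)^2$$
with independent standard normal $N_i$ and $y_i$. The mean of this variable is $l+\sigma^2(k-d)$. ∎

For $g=0$ we have $Bx_n=0$, and no evaluation is needed. Otherwise there are two methods.

**Method 1: Least squares in $d$ coordinates.** Choose $d(d+3)/2$ fixed points of $\mathbb R^d$ whose values determine a quadratic without constant term. By (2.1), the fitted coefficients are $b_{n,d}+o_P(1)$ and $J_d+o_P(1)$. This yields $x_n+o_P(1)$ and does not need (U).

**Method 2: Distant points first.** Under (U) we have
$$-2r_n(C_nu)/C_n^2=u^\top Ju+o_P(1)$$
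for each unit vector $u$. Apply this to the first $d$ standard basis vectors and their normalized pairwise sums. These $d(d+1)/2$ evaluations give a consistent estimator $\hat J$ of $J_d$. For $k-l<i\le d$, let $h_i$ be the $i$-th column of $\hat J^{-1}$, or zero if $\hat J$ is singular. The $h_i$ are bounded in probability, so (2.1) gives
$$r_n(h_i)+\tfrac12h_i^\top\hat Jh_i=(J_d^{-1}b_{n,d})_i+o_P(1).$$
Thus $g$ further evaluations yield $Bx_n+o_P(1)$.

Method 2 and Lemma 2.1 prove Theorem 1.1(a) and the upper bounds in Theorem 1.2.

## 3. Reduction to a quadratic problem

Let $J$ have a prior distribution $\pi$ on the positive definite matrices, and let $b$ be $N(0,J)$ given $J$. A *measurement* is a number $h^\top b+\operatorname{tr}(HJ)$ with $h$ and $H$ of our choice. The value $t^\top b-\frac12t^\top Jt$ is an example. Put
$$\mathscr B_M(\pi,L)=\inf E\min\big(M,|T-BJ^{-1}b|_J^2\big),$$
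where the infimum is over all $T$ based on $L$ sequentially chosen measurements. Randomization does not lower this infimum. The following theorem is proved in Section 5.

**Theorem 3.1.** *Let $k-l\le d<k$. Suppose that either*

*(a) $L\le d(d+3)/2$, or*

*(b) $d=k-1$ and $L=k(k+1)/2$.*

*Then there are priors $\pi_1,\pi_2,\dots$ with Lebesgue densities such that*
$$\lim_{M\to\infty}\liminf_{\nu\to\infty}\mathscr B_M(\pi_\nu,L)\ge k-d.$$

In the *limit problem*, $\Gamma$ and $b$ are independent given $J$, with laws $N(0,J)$ and $N(0,\sigma^2J)$. The procedure observes values of $t^\top b-\frac12t^\top Jt$.

Let $N$ be standard normal in $\mathbb R^l$. Given $M'$ and $\delta>0$, Dini's theorem provides an $M$ with
$$E\min(M,|N+\sigma z|^2)\ge l-\delta+\sigma^2\min(M',|z|^2),\qquad z\in\mathbb R^l.$$
Given $(J,b)$, the standardized version of $BJ^{-1}\Gamma$ is distributed as $N$. We may therefore apply Theorem 3.1 to $b/\sigma$ and $T/\sigma$. It shows that for each $\delta>0$ there are $M$ and $\pi_\nu$ such that every $L$-point procedure in the limit problem satisfies
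$$E\min\big(M,|BJ^{-1}\Gamma+T-BJ^{-1}b|_J^2\big)\ge l+\sigma^2(k-d)-\delta.\tag{3.1}$$
For $d=k$ this holds for every $L$ and every prior.

**Example 3.1.** Let the $Z_j$ be $N(\theta,J^{-1})$ with $J$ unknown, and let $u_Q(z,\vartheta)=z-\vartheta$. Take for $\tilde\theta$ the mean of the first $\lfloor n/(1+\sigma^2)\rfloor$ observations. Let $J_n^{-1}$ be the pooled sample dispersion matrix of this subsample and its complement. Write $\bar Z$ for the overall mean, and put $U_n=n^{1/2}(\bar Z-\theta)$ and $V_n=n^{1/2}(\bar Z-\tilde\theta)$.

Let $H_n(v)$ be minus twice the ordinary empirical log-likelihood for the mean at $\bar Z+n^{-1/2}v$. This convex function increases continuously from $0$ to $\infty$ along each ray from the origin. Let $v_n(\vartheta)$ be the point on the ray through $\vartheta-\bar Z$ at which $H_n$ equals $n(\vartheta-\bar Z)^\top J_n(\vartheta-\bar Z)$. Define
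$$\hat u_n(z,\vartheta)=z-\bar Z-n^{-1/2}v_n(\vartheta).$$
A similar radial rescaling appears in Tsao and Wu (2014 [16]). By construction,
$$-2\log\hat{\mathscr R}_n(\vartheta)=n(\vartheta-\bar Z)^\top J_n(\vartheta-\bar Z),\qquad r_n(t)=t^\top J_nV_n-\tfrac12t^\top J_nt.$$

By Theorem 1.2 of [14], $H_n(v)-v^\top Jv$ is $o_P(1)$ uniformly on bounded sets. Hence $v_n(\theta+n^{-1/2}t)=t-U_n+o_P(1)$ uniformly on bounded sets. This gives (L1), and (L2) with $A=I$. The information matrix is $J$. Conditions (L0), (P) and (U) are immediate.

*Proof of the lower bounds in Theorems 1.1 and 1.2.* In Example 3.1, draw $J$ from the prior in (3.1). Given $J$, the variables $J_n$, $U_n$, $V_n$ are independent. The last two are centered normal with dispersion matrices $J^{-1}$ and $(\sigma^2+o(1))J^{-1}$.

The Cholesky factor of $J_n^{-1}$ is that of $J^{-1}$ multiplied on the right by an independent triangular matrix that tends to $I$ in probability. The prior has a density, and translation on the triangular group is continuous in $L_1$. So the law of $J_n$ tends to the prior in total variation. It follows that the law of $(J_n,J_nU_n,J_nV_n)$ tends in total variation to that of $(J,\Gamma,b)$.

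The estimation error is $BU_n+T-BV_n$, and the ratio of the norms $|\cdot|_{J_n}$ and $|\cdot|_J$ tends to one in probability. Thus the Bayes risk truncated at $M$ is at least the right side of (3.1) minus $o(1)$. The reverse Fatou lemma shows that the supremum over $J$ of the risk is at least the right side of (3.1). Let $\delta\to0$. ∎

*Proof of Theorem 1.3.* Draw $J$ from one of the countably many priors used in (3.1). Then $(J,\Gamma_n,b_n)$ converges in distribution to $(J,\Gamma,b)$. On an enlarged space there are copies $(J_n',\Gamma_n',b_n')$ of the limit whose distance from $(J,\Gamma_n,b_n)$ is $o_P(1)$. By (2.1) and a diagonal argument, a single sequence $\epsilon_n\to0$ satisfies
$$\delta_n=\sup_{|t|\le1/\epsilon_n}\big|r_n(t)-t^\top b_n'+\tfrac12t^\top J_n't\big|=o_P(\epsilon_n)$$
under all these priors.

Condition on the data and the copy. Replacing $r_n$ by the primed quadratic changes the law of the noisy record by at most $L\delta_n^2/(2\epsilon_n^2)=o_P(1)$ in Kullback–Leibler divergence. After the replacement we have a randomized procedure for the limit problem. Now (2.2), (3.1) and the reverse Fatou lemma apply as before. ∎

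## 4. A general result

Let $p>d\ge1$, and let $\mathbb S$ be the space of symmetric $p\times p$ matrices with the trace inner product. A *frame* is an orthonormal sequence $F=(F_1,\dots,F_i)$ in $\mathbb S$.

A *design* of length $L$ is a measurable map $a\mapsto F(a)$ from $\mathbb R^L$ to frames of length $L$, in which $F_j$ depends only on $a_1,\dots,a_{j-1}$. The *record* $a(S)$ of a matrix $S$ is defined recursively by $a_j=\langle F_j(a),S\rangle$.

For a $p\times d$ matrix $X$, set
$$\Phi_F(X)=\big(\langle F_j,XX^\top\rangle\big)_{j\le i},\qquad s(F,X)=\min_{|c|=1}\Big|\sum_{j\le i}c_jF_jX\Big|.$$
The smallest singular value of the derivative of $\Phi_F$ at $X$ is $2s(F,X)$. For the empty frame we put $s=1$.

**Theorem 4.1.** *Let $X$ have independent standard normal entries, and let $L\le d(d+3)/2$. The following hold uniformly over all designs of length $L$.*

*(a) With $a=a(XX^\top)$, we have $P(s(F(a),X)\le\epsilon)\to0$ as $\epsilon\to0$.*

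*(b) The total variation distance between the laws of $a(XX^\top+D)$ and $a(XX^\top)$ tends to zero as the nonrandom matrix $D\in\mathbb S$ tends to zero.*

The bound on $L$ is sharp. With one more measurement one can read a principal block of order $d+1$ and see whether it is singular.

We need three lemmas. The rank reduction in the first is due to Barvinok (1995 [2]) and Pataki (1998 [13]). For related topological arguments see Barvinok (2001 [3]) and Lyubich and Markus (1997 [11]).

**Lemma 4.1.** *Let $\mathscr S$ be a nonempty set of the form $\{S\succeq0:\langle F_j,S\rangle=a_j,\ j\le i\}$, and let $\mathscr S_q$ consist of its elements of rank at most $q$. If $i\le d(d+3)/2$, then $\mathscr S_d$ is nonempty. If $i<d(d+3)/2$, then $\mathscr S_d$ is connected.*

*Proof.* Let $S\in\mathscr S$ have rank $q>d$. The symmetric matrices with range in that of $S$ form a space of dimension $q(q+1)/2>i$. It contains a nonzero $N$ orthogonal to the frame, and we may assume $\operatorname{tr}N\le0$. Moving from $S$ in the direction $N$, we reach an element of $\mathscr S_{q-1}$ without increasing the trace or enlarging the range. This proves the first claim.

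Now let $i<d(d+3)/2$ and $q>d$. For a subspace $V$ of dimension at most $q$, let $\mathscr S(V)$ be the set of elements of $\mathscr S$ with range in $V$. We claim that
$$\mathscr S(V)\cap\mathscr S_{q-1}\ \text{ is connected.}\tag{4.1}$$
If $\mathscr S(V)$ has no element of rank $q$, this set is convex. Otherwise it is the relative boundary of $\mathscr S(V)$. The latter is closed and convex, contains no line, and has dimension at least $q(q+1)/2-i\ge2$. Radial projection from a relative interior point maps its boundary homeomorphically onto a sphere with its intersection with a closed pointed convex cone removed. That set is connected, which proves (4.1).

The set $\mathscr S_p$ is convex. Assume that $\mathscr S_q$ is connected but $\mathscr S_{q-1}$ is the union of disjoint nonempty closed sets $U_1$ and $U_2$. Let $\tilde U_j$ consist of those $S\in\mathscr S_q$ for which $\mathscr S(\operatorname{range}S)$ meets $U_j$. By (4.1) and the first paragraph, $\tilde U_1$ and $\tilde U_2$ partition $\mathscr S_q$. They are nonempty. We obtain a contradiction by showing that they are closed.

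Let $S_n\in\tilde U_j$ tend to $S$. Choose $S_n'\in\mathscr S(\operatorname{range}S_n)\cap\mathscr S_{q-1}$ with $\operatorname{tr}S_n'\le\operatorname{tr}S_n$. Then $S_n'\in U_j$. Along a subsequence, $S_n'$ tends to some $S'\in U_j$, and $q$-dimensional subspaces containing the ranges of $S_n$ tend to some $V$. Both $S$ and $S'$ belong to $\mathscr S(V)$. By (4.1), $\mathscr S(V)\cap\mathscr S_{q-1}$ lies in $U_j$. Hence $S\in\tilde U_j$. ∎

**Lemma 4.2.** *Let $i<d(d+3)/2$, let $F^+$ be a frame of length $i+1$, and let $F$ consist of its first $i$ elements. If $a$ is a regular value of $\Phi_F$, then $s(F^+,X)>0$ for almost every $X$ in the manifold $\mathscr X=\{\Phi_F=a\}$.*

*Proof.* On $\mathscr X$, the zeros of $s(F^+,\cdot)$ are the critical points of $h(X)=\langle F_{i+1},XX^\top\rangle$. The manifold and the function are real analytic. So if the claim fails, $h$ is constant on a component of $\mathscr X$.

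The orbit of this component under right multiplication by orthogonal matrices is open and closed in $\mathscr X$. The map $X\mapsto XX^\top$ is proper, its fibers are the orbits of points, and it maps $\mathscr X$ onto the connected set $\mathscr S_d$. Hence the orbit of the component is all of $\mathscr X$. Thus $\langle F_{i+1},\cdot\rangle$ is constant on $\mathscr S_d$.

Since $a$ is a regular value with nonempty fiber, the image of $\Phi_F$ contains a neighborhood of $a$. Therefore $\mathscr S$ contains a positive definite matrix of the form $X'X'^\top+\epsilon I$. It follows that $\langle F_{i+1},\cdot\rangle$ takes an interval of values on $\mathscr S$. By the first part of Lemma 4.1, applied with $i+1$ constraints, each of these values is taken on $\mathscr S_d$. This is a contradiction. ∎

We state the third lemma for a general parametrization. Let $\omega$ have a continuous density $\varphi$ on an open subset of a Euclidean space, and let $\omega\mapsto S(\omega)\in\mathbb S$ be smooth. Write $\Phi_F(\omega)=(\langle F_j,S(\omega)\rangle)_{j\le i}$. Call $(F,\omega)$ *regular* if the derivative $\Phi_F'(\omega)$ has rank $i$.

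Let $\mu_{F,a}$ be the measure on the regular part of $\{\Phi_F=a\}$ that has density $\varphi/\det(\Phi_F'\Phi_F'^\top)^{1/2}$ with respect to surface measure.

**Lemma 4.3.** *Take a design of length $i$ and $D\in\mathbb S$. Let $a=a(S(\omega)+D)$ and $a^D=(\langle F_j(a),D\rangle)_{j\le i}$. On the event that $(F(a),\omega)$ is regular, the law of $(a,\omega)$ is*
$$da\ \mu_{F(a),\,a-a^D}(d\omega).\tag{4.2}$$
*If $\psi(F,\omega)$ is continuous with compact support in the set of regular pairs, then*
$$H_\psi(F,a)=\int\psi(F,\omega)\,\mu_{F,a}(d\omega)$$
*is continuous with compact support. This remains true if $\psi$ depends on a further parameter in a compact set.*

*Proof.* We prove (4.2) by induction on $i$. Once $a_1,\dots,a_{i-1}$ are fixed, so is $F_i$. Apply the coarea formula (Federer, 1969 [8], Theorem 3.2.22) to the function $\langle F_i,S(\omega)+D\rangle$ on the regular part of the preceding fiber. The length of its tangential gradient is the ratio of the $i$-th Jacobian factor to the preceding one. This gives (4.2).

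Near a regular pair, $\Phi_F$ can be completed to a coordinate system that depends smoothly on $F$. In these coordinates $H_\psi$ is an ordinary integral with a continuous integrand. A partition of unity completes the proof. ∎

*Proof of Theorem 4.1.* We use Lemma 4.3 with $\omega=X$ and $S(X)=XX^\top$.

We prove (a) by induction on the length, the case of length zero being trivial. Suppose (a) holds for a length $i<d(d+3)/2$ but fails for $i+1$. Then there are $c>0$ and designs $F_n^+$ of length $i+1$ under which $s(F_n^+,X)\le1/n$ has probability at least $c$. The frame $F_n^+$ is a function of the first $i$ entries of the record, which we denote by $a$.

Let $\gamma$ be the standard normal density on $\mathbb R^i$. Let $P_n$ be the law of $(F_n^+(a),a)$ when $a$ is drawn from $\gamma$. Along a subsequence, $P_n$ converges weakly to some $P_\infty$. Under each $P_n$, and hence under $P_\infty$, the entry $a_j$ is standard normal and independent of $(F_1,\dots,F_j,a_1,\dots,a_{j-1})$. Apply Sard's theorem successively to $\langle F_j,XX^\top\rangle$ on the preceding fiber. It shows that, $P_\infty$-almost surely, $a$ is a regular value of $\Phi_F$, where $F=(F_1,\dots,F_i)$.

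By the induction hypothesis there is a continuous $\psi(F,X)$, with values in $[0,1]$ and compact support in the regular pairs, whose expectation is at least $1-c/2$ under every design. Put
$$\psi_q=\psi(F,X)\,\big(1-q\,s(F^+,X)\big)_+ .$$
For $n\ge2q$, Lemma 4.3 gives
$$\frac c4\le E\,\psi_q=\int\frac{H_{\psi_q}(F^+,a)}{\gamma(a)}\,dP_n.$$
The integrand is bounded and continuous, so the same inequality holds for $P_\infty$. As $q\to\infty$, the integrand decreases to zero $P_\infty$-almost surely, by Lemma 4.2. This contradiction proves (a).

For (b), fix $\delta>0$. By (a), we can choose $\psi$ as above for length $L$, with expectation at least $1-\delta$ under every design when $D=0$. By (4.2), the two laws dominate the measures with densities $H_\psi(F(a),a)$ and $H_\psi(F(a),a-a^D)$. The first of these has mass at least $1-\delta$. We have $|a^D|\le|D|$, and $H_\psi$ is uniformly continuous with compact support. So the $L_1$ distance between the two densities tends to zero with $D$, uniformly over designs. The total variation distance is therefore at most $\delta+o(1)$. ∎

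## 5. Lower bounds for the quadratic problem

Let $X_0$ and $X_1$ be standard normal matrices of sizes $d\times d$ and $(k-d)\times d$. Let $y\in\mathbb R^d$ and $\xi\in\mathbb R^{k-d}$ be standard normal, and let $C$ be an invertible random matrix of order $k-d$. All these are independent. Set
$$G=\begin{bmatrix}X_0&0\\X_1&C\end{bmatrix},\qquad J=GG^\top,\qquad b=G\binom y\xi.$$
Then $b$ is $N(0,J)$ given $J$. The matrix $J$ has a density whenever $CC^\top$ has one.

The lower right block of $J^{-1}$ is $(CC^\top)^{-1}$, and the last $k-d$ entries of $J^{-1}b$ form the vector $(C^\top)^{-1}\xi$. If $T'$ denotes the last $k-d$ entries of $T$, it follows that
$$|T-BJ^{-1}b|_J^2\ge|C^\top T'-\xi|^2.\tag{5.1}$$

Take $p=k+1$, and let $X$ be the $p\times d$ matrix obtained by stacking $y^\top$, $X_0$ and $X_1$. Then
$$\begin{bmatrix}|y|^2&b^\top\\b&J\end{bmatrix}=XX^\top+D,\tag{5.2}$$
where the nonzero blocks of $D$ are $C\xi$, its transpose, and $CC^\top$.

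A measurement is the inner product of (5.2) with an element of the $K$-dimensional space $\mathbb S_0$ of symmetric matrices with zero upper left entry. Orthonormalize the measurements of a procedure successively, replacing any dependent one by a new direction in $\mathbb S_0$. This gives a design whose record determines $T$.

*Proof of Theorem 3.1(a).* Let $\pi_\nu$ be the prior obtained when $\nu C$ has independent standard normal entries. Then $D\to0$ in probability. Apply Theorem 4.1(b) conditionally on $(C,\xi)$. Uniformly over procedures, the law of the record and $(C,\xi)$ is within $o(1)$ in total variation of the law under which they are independent. This is trivially so for $d=0$, where $L=0$. By (5.1) and the inequality of Anderson (1955 [1]),
$$\mathscr B_M(\pi_\nu,L)\ge E\min(M,|\xi|^2)-o(1).$$
Let $\nu\to\infty$ and then $M\to\infty$. ∎

In case (b), the last measurement can detect $D$. We show that it cannot reveal both the scale of $D$ and the sign of $\xi$ well enough to be useful.

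*Proof of Theorem 3.1(b).* Here $\xi$ is a scalar. Take $C=\sqrt\lambda$, with $\log\lambda$ uniform on $[-2\nu,-\nu]$. Put $\beta=\sqrt\lambda\,\xi$ and $w=\sqrt\lambda\,T'$. By (5.1) it suffices to bound the truncated mean of $(w-\xi)^2$.

*Step 1: Coordinates.* Let
$$b_0=X_0y,\qquad J_0=X_0X_0^\top,\qquad v^\top=X_1X_0^{-1}.$$
The vector $\zeta=(b_0,J_0,v)$ is independent of $(\beta,\lambda)$. It has a positive continuous density on an open subset of $\mathbb R^{K-2}$. We have
$$b=\binom{b_0}{v^\top b_0+\beta},\qquad J=\begin{bmatrix}J_0&J_0v\\v^\top J_0&v^\top J_0v+\lambda\end{bmatrix}.$$
With $\beta$ and $\lambda$ ranging over $\mathbb R$, these formulas define a diffeomorphism $\Psi(\zeta,\beta,\lambda)=(b,J)$ onto an open set. We identify its values with elements of $\mathbb S_0$. We shall use Lemma 4.3 with $\omega=\zeta$ and $S(\zeta)=\Psi(\zeta,0,0)$.

*Step 2: Reduction to a plane.* Before its last measurement the procedure makes $L-1=d(d+3)/2$ others. After these, grant it $k-1$ additional measurements in uniformly random orthonormal directions of $\mathbb S_0$. This gives a randomized design $F$ of length $K-2$. All statements below are averaged over its randomization.

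Consider first the unperturbed experiment, $\beta=\lambda=0$. Write $(a,\zeta_0)$ for its record and parameter. By Theorem 4.1(a) and the chain rule, the first $L-1$ elements of the frame, together with $\zeta_0$, lie in a compact set of regular pairs with probability as close to one as we like. This holds uniformly over procedures. A random completion of a regular frame is almost surely regular. By compactness it lies, with uniformly high probability, in a compact set of regular pairs. So for each $\delta>0$ there is a compact set $\mathscr K$ of regular pairs that contains $(F(a),\zeta_0)$ with probability at least $1-\delta$ for all procedures. For $k=1$ there is nothing to prove here.

Let $(F,\zeta_0)\in\mathscr K$ and let $(\beta,\lambda)$ be small. By the inverse function theorem there is a unique $\zeta$ near $\zeta_0$ such that $\Psi(\zeta,\beta,\lambda)$ and $\Psi(\zeta_0,0,0)$ have the same inner products with $F$. Different points $\zeta_0$ of one fiber give different points $\zeta$. The measures in (4.2) are now discrete, and the weight of $\zeta$ is $1+o(1)$ times that of $\zeta_0$, uniformly on $\mathscr K$.

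Hence, on $|\xi|\le\nu$, the true law dominates $1-o(1)$ times the measure generated as follows. Draw $(a,\zeta_0)$ from the unperturbed experiment and retain it if $(F(a),\zeta_0)\in\mathscr K$. Draw $(\beta,\lambda)$ independently, and determine $\zeta$ as above. Since $\delta$ is arbitrary, it suffices to prove the bound in this experiment, conditionally on $(a,\zeta_0)$ and the randomization, and uniformly on $\mathscr K$.

Conditionally, $(b,J)$ lies in a known plane, on which $(\beta,\lambda)$ are smooth local coordinates. Let $(s_1,s_2)$ be the affine coordinates on this plane that agree with $(\beta,\lambda)$ to first order at the origin. Taylor's formula gives
$$s_1=\sqrt\lambda\,(\xi+\eta_1),\qquad s_2=\lambda\,(1+\kappa\xi^2+\eta_2).$$
Here $\kappa$ is a known constant, bounded on $\mathscr K$. The $\eta_i$ and their derivatives with respect to $\log\lambda$ are $O(\sqrt\lambda)$, uniformly for bounded $\xi$. The last measurement gives no more information than $Y=\alpha_1s_1+\alpha_2s_2$ for a known unit vector $(\alpha_1,\alpha_2)$.

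*Step 3: The last measurement.* Tell the procedure, in addition, whether $\lambda$ exceeds $\lambda_*=(\alpha_1/\alpha_2)^2\in[0,\infty]$. Then $\log\lambda$ is uniform on a known interval $I$. Intervals of length below $\sqrt\nu$ occur with probability $o(1)$.

Take any sequence of these conditional problems with $\nu\to\infty$ and with the length of $I$ tending to infinity, and any sequence of estimators. It suffices to show that every weak limit point of the law of $(\xi,w)$ on $\mathbb R\times[-\infty,\infty]$ satisfies $E(w-\xi)^2\ge1$. Passing to a subsequence, we may assume that $\kappa$ converges and that the same one of the following two cases occurs throughout.

Suppose $\lambda<\lambda_*$. Then $Y/\alpha_1=\sqrt\lambda\,(\xi+\eta)$. For fixed $\xi$, both $\eta$ and its derivative in $\log\lambda$ tend to zero uniformly on a subinterval of $I$ whose relative length tends to one. Thus for fixed $\xi\ne0$ the law of $u=\log(Y/\alpha_1)^2$ is within $o(1)$ in total variation of the uniform law on $I$. Moreover, the sign of $Y/\alpha_1$ equals that of $\xi$ with probability tending to one. Consequently
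$$w=\frac{\tilde w}{|\xi|}\,(1+o_P(1)),\qquad \tilde w=T'e^{u/2},$$
and in the limit $\tilde w$ is independent of $|\xi|$. Since $E\xi^{-2}=\infty$, the limiting value of $E(w-\xi)^2$ is infinite unless $\tilde w=0$ almost surely. In that case it equals one.

Suppose $\lambda>\lambda_*$. Then $Y/\alpha_2=\lambda\,(1+\kappa\xi^2+\eta)$, with $\eta$ as before. The same argument shows that $u=\log|Y/\alpha_2|$ is asymptotically independent of $\xi$ in total variation. The sign of $Y/\alpha_2$ equals that of $1+\kappa\xi^2$ with probability tending to one, and
$$w=T'e^{u/2}\,|1+\kappa\xi^2|^{-1/2}\,(1+o_P(1)).$$
So in the limit the sign of $\xi$ is independent of $(w,|\xi|)$. This gives $E(w-\xi)^2=1+Ew^2\ge1$. ∎
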